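\documentclass[]{article}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{framed}
\usepackage{mdframed}
\usepackage[colorlinks,linkcolor=blue!50!black,citecolor=green!40!black]{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{lemma}[remark]{Lemma}
\newtheorem{theorem}[remark]{Theorem}
\colorlet{shadecolor}{gray!10}
\newenvironment{myproof}[1][Proof]{\begin{shaded}\begin{proof}[#1]}{\end{proof}\end{shaded}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{^{\rm opt}}
\newcommand{\dec}{^{\rm dec}}
\newcommand{\T}{^{\rm T}}
\DeclareMathOperator{\dist}{dist}

\title{The accuracy of split optimal policy iteration\\ for weakly coupled nonlinear problems in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
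In split optimal policy iteration the subsystems of a control problem take turns in computing a best response. Koltai proved fast convergence for weakly coupled LQR problems and raised the question whether it persists for nonlinear systems. We study deterministic discrete time problems that are $\eps$-close to a decoupled problem with a regular (e.g.\ analytic), nondegenerate and contracting solution, and we start $\eps$-close to that solution. For two subsystems, a discount factor in $(\frac12,1)$ and closeness in $C^r$, $r\ge8$, the worst-case suboptimality of the limit is
\[
\eps^{\,2r+4\log_2r+O(1)}\qquad(\eps\to0).
\]
Thus the iteration can stall however weak the coupling is. It can do so even on a discounted LQR problem, from feedbacks arbitrarily $C^\infty$-close to the optimal one. On the other hand, for $n$ subsystems, with or without discounting, the error falls by a factor $O(\eps)$ every $n-1$ updates if the $r^{\rm th}$ derivatives of the perturbation are bounded by $\eps q^{\binom{r-3}2}$ for all $r$ and $\eps q^{n-1}$ is small. For two subsystems and the above discount factors this condition is sharp up to a constant. With a smoothing step, closeness in $C^4$ gives the same rate.
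\end{abstract}

\tableofcontents

\section{Introduction}

Consider a control system made of $n$ subsystems, each with its own input, which share one infinite horizon cost. The \emph{split optimal policy iteration} of~\cite{Kol14} freezes the feedbacks of all subsystems but one, solves the remaining optimal control problem exactly, and passes to the next subsystem. No update increases the cost, so the value functions converge. One would like to know how fast, and to what.

\smallskip
For LQR problems and linear feedbacks, Koltai~\cite{Kol14} showed under a controllability condition that the limit is optimal. In discrete time the convergence is linear, at a rate governed by the coupling. His motivation was the design of nonlinear feedbacks~\cite{KJ14}, and he left open whether weak coupling gives fast convergence there too. We answer this for deterministic discrete time problems within distance $\eps$ of a decoupled problem satisfying (A1)--(A3) below, with an initial feedback within distance $\eps$ of the decoupled optimum. The answer depends on the norm in which distance is measured.
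\begin{itemize}
\item If the $r^{\rm th}$ derivatives of the perturbation are at most $\eps q^{\binom{r-3}2}$ and $\eps q^{n-1}$ is small, the fast convergence carries over (Theorem~\ref{thm:fast}). This covers all sufficiently small multiples of an analytic or Gevrey coupling.
\item If only $r\ge8$ derivatives are controlled, then for two subsystems and discounted costs the limit is within $C\eps^{2r+4\log_2r-18}$ of the optimal value (Theorem~\ref{thm:upper}).
\item For two subsystems and every discount factor in $(\frac12,1)$, the limit can miss the optimal value by a constant times $\eps^{2r+4\log_2r+5}$. In the same setting convergence can fail as soon as $\eps q$ exceeds a constant (Theorem~\ref{thm:lower}).
\item Smoothing the frozen feedbacks restores the fast convergence for perturbations that are small in $C^4$ (Theorem~\ref{thm:smooth}).
\end{itemize}
The two convergence theorems include undiscounted stabilization problems. Without discounting, our counterexample needs an initial feedback that is not smooth at the origin (Remark~\ref{rem:undisc}).

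\smallskip
The exponent arises as follows. An update multiplies the feedback error by $O(\eps)$, but it also uses up one derivative. After $r$ updates the error is about $\eps^r$ and contains a rough part of size about $\eps^{r^2/2}$. Each further update can replace the size of the rough part by its geometric mean with the error. After about $2\log_2r$ such updates the rough part dominates, and it can then lock both subsystems into a detour that neither can leave alone. The loss is the square of the feedback error at that moment.

\smallskip
The method is a form of alternating optimization~\cite{BH02}, and its fixed points are Nash equilibria. It is well known that these need not be optimal. Bertsekas~\cite{Ber20} proves convergence of related finite state methods to agent-by-agent optimal policies and discusses when they are optimal. Best-response schemes in finite state dynamic games are analyzed in~\cite{BL21,HLSY25}, and the local Gauss--Seidel structure of sequential policy iteration in linear-quadratic games in~\cite{HTG26}. The point of our example is that a suboptimal limit is reached from smooth data arbitrarily close to a unique, nondegenerate optimum.

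\smallskip
Lack of regularity is a known obstacle for ordinary policy iteration in deterministic continuous time control~\cite{TTZ25}, and a Nash--Moser variant for small viscosity is given in~\cite{GGK26}. In discounted discrete time problems ordinary policy iteration converges regardless of regularity, so the failure found here is caused by the splitting. We borrow from Moser~\cite{Mos66} both the smoothing step and the idea of comparing finitely smooth data with analytic approximations. We obtain value functions through their gradients, in the spirit of Lukes~\cite{Luk69}, and use the classical calculus of Denjoy--Carleman classes, see~\cite{RS14}.

\smallskip
As in~\cite{Kol14}, frames mark the main results and shading marks the proofs.

\section{Weakly coupled problems: notation}
\subsection{The control problem}

Let $X=\prod_{i=1}^nX_i\subset\R^m$ and $U=\prod_{i=1}^nU_i$ be compact and convex with nonempty interior, where $n\ge2$. The task is to minimize
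\[
\sum_{t\ge0}\gamma^t\ell(x(t),u(t)),\qquad x(t+1)=f(x(t),u(t)),\qquad 0<\gamma\le1 .
\]
A control $u\in U$ is \emph{admissible} at $x$ if $f(x,u)\in X$. We write $V\opt$ for the optimal value function and $\mu\opt$ for the optimal feedback. If $\gamma=1$, we assume of every problem that $f(0,0)=0$, $\ell(0,0)=0$ and $\ell>0$ elsewhere, and of the initial feedback that it vanishes at~$0$.

We fix a \emph{decoupled} problem, $f\dec=(f\dec_i(x_i,u_i))_i$ and $\ell\dec=\sum_i\ell_i\dec(x_i,u_i)$, with solution $V\dec$, $\mu\dec$ and closed loop $T(x)=f\dec(x,\mu\dec(x))$. We assume:
\begin{enumerate}[({A}1)]
\item Each of $f\dec,\ell\dec,V\dec,\mu\dec$ satisfies $\|D^rg\|_\infty\le B^{r^2+1}$ for all $r$ and some $B\ge2$. This holds for analytic and for Gevrey functions.
\item $\mu\dec(X)\subset\operatorname{int}U$ and $T(X)\subset\operatorname{int}X$, and for some $\kappa>0$ and all admissible $u$,
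\[
\ell\dec(x,u)+\gamma V\dec(f\dec(x,u))-V\dec(x)\ge\kappa|u-\mu\dec(x)|^2 .
\]
\item Some iterate of $T$ is a contraction of $X$.
\end{enumerate}
Neither linear dynamics nor convex costs are required. Let $\mu^0$ be the initial feedback. We say that \emph{the data have size $\eps$} in some norm if $f-f\dec$, $\ell-\ell\dec$ and $\mu^0-\mu\dec$ have norm at most $\eps$. Besides the $C^r$ norms we use
\[
|g|_q=\sup_{r\ge0}\ \|D^rg\|_\infty\,q^{-\binom{r-3}2},\qquad\text{with }\tbinom j2=0\text{ for }j\le1 .
\]

\subsection{Norms used in the proofs}

Put $q_0=B^4$. For $q\in[q_0,\infty]$, a \emph{radius} $\rho>0$ and an integer \emph{level} $s\ge0$, let
\[
\|g\|_{\rho,s}=\sum_{r\ge0}\frac{\rho^r\,\|D^rg\|_\infty}{r!\,q^{\binom{r-s}2}},\qquad [g]_{\rho,s}=\|g\|_{\rho,s}-\|g\|_\infty .
\]
For $q=\infty$ the sum stops at $r=s+1$ and gives a $C^{s+1}$ norm. In such finite order norms the top derivative is understood in the Lipschitz sense. We drop indices that are clear from the context.

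\begin{lemma}\label{lem:calc}
For every $q>1$ the following hold.
\begin{enumerate}[(i)]
\item $\|gh\|\le\|g\|\,\|h\|$, \ $[g\circ h]_\rho\le[g]_{[h]_\rho}$, \ $[g]_{t\rho}\le t[g]_\rho$ for $t\le1$, \ and $[g]_\rho\le\rho\|Dg\|_\rho$.
\item $\rho\|Dg\|_{\rho/2,s}\le[g]_{\rho,s+1}\le\rho\|Dg\|_{\rho,s}$.
\item If $q<\infty$, then $\rho\|Dg\|_{\rho/(2q),0}\le[g]_{\rho,0}$.
\end{enumerate}
\end{lemma}
\begin{myproof}
The weights $M_r=q^{\binom{r-s}2}$ are log-convex with $M_0=M_1=1$, so $M_aM_b\le M_{a+b}$. The same argument for $r\mapsto M_{r+1}$ gives $M_jM_{r_1}\cdots M_{r_j}\le M_{r_1+\dots+r_j}$ for $r_i\ge1$. The first two claims now follow from the formulas of Leibniz and Fa\`a di Bruno. The others follow term by term, using $r+1\le2^r$ and $\binom{r+1}2=\binom r2+r$.
\end{myproof}

Until section~\ref{sec:lower}, constants may depend on the decoupled problem and on the level, but never on $\eps$ or $q$. We say that $g=O(\eta)$ \emph{at level $s$} if $\|g\|_{\rho,s}\le C\eta$ with constants $\rho$ and $C$. By Lemma~\ref{lem:calc}, such bounds behave as usual under products and compositions, and differentiation lowers the level by one. By (A1), the decoupled data and solution are $O(1)$ at every level. Data of size $\eps$ in $|\cdot|_q$ are $O(\eps)$ at level~$3$.

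By (A3), for $\theta_0<1$ close to $1$ the norms $|\xi|_x=\sum_{t\ge0}\theta_0^{-t}|DT^t(x)\xi|$ depend continuously on $x$, are uniformly equivalent to $|\xi|$, and satisfy $|DT(x)\xi|_{T(x)}\le\theta_0|\xi|_x$. In the proofs of sections~\ref{sec:fast} and~\ref{sec:upper}, vectors and covectors at a state $x$ are measured with $|\cdot|_x$ and its dual. Lemma~\ref{lem:calc} is unaffected, because the product and chain rules are pointwise. The change alters $\|D^rg\|_\infty$ by a factor of at most $C^{r+1}$, which only affects constants. We fix $\theta_0<\theta_1<\theta<1$.

\section{Split optimal policy iteration for nonlinear problems}
\subsection{Two subsystems}

Given $\mu=(\mu_1,\mu_2)$, the first subsystem solves the problem with control $u_1$, dynamics $f(x,u_1,\mu_2(x))$ and cost $\ell(x,u_1,\mu_2(x))$. Its optimal feedback replaces $\mu_1$, and the roles are exchanged.

It is convenient to measure controls from the optimum. With $v=u-\mu\opt(x)$, put
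\begin{equation}\label{eq:normal}
F(x,v)=f(x,u),\qquad c(x,v)=\ell(x,u)+\gamma V\opt(f(x,u))-V\opt(x).
\end{equation}
A feedback of finite cost has the \emph{excess cost} $\sum_t\gamma^tc(x(t),v(t))$ over $V\opt$. If the frozen feedback has error $d$, the excess cost is of order $|d|^2$, and the new feedback involves its gradient. So the new error is roughly $\eps d+D|d|^2$. For linear feedbacks the second term is negligible. For nonlinear ones it costs a derivative.

\subsection{Arbitrary number of subsystems}

The subsystems are updated cyclically, each time with the other $n-1$ feedbacks frozen. We write $\mu^k$ for the joint feedback after $k$ updates and $V^k$ for its cost, so $V^{k+1}\le V^k$.

If a frozen feedback is discontinuous, the infimum in the subproblem need not be attained. This does not happen in Theorems~\ref{thm:fast} and~\ref{thm:smooth}. For the other results, where $\gamma<1$, we fix a tolerance $\tau>0$. The new feedback must be optimal from every state at which the infimum is attained. From the other states its cost must be within $\tau$ of the infimum and no larger than before.\footnote{Such a feedback exists. Use the first control of an optimal sequence where there is one. Elsewhere keep the old control if the old cost is within $\tau$ of the infimum, and otherwise use a $(1-\gamma)\tau$-minimizer in the Bellman equation. The required upper bound is then a supersolution of the equation for the cost of this feedback.} A sequence of such updates is a \emph{run}. Statements about \emph{every run} hold for all sufficiently small $\tau$ and every way of breaking ties. In particular they cover the exact iteration whenever it exists.

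\section{Convergence: regular couplings}\label{sec:fast}

We begin with the case in which the behavior known from LQR problems persists.

\bigskip
\begin{mdframed}
\begin{theorem}[Fast convergence]\label{thm:fast}
Assume (A1)--(A3) and $0<\gamma\le1$. There is a constant $C$ with the following property. If $q\ge q_0$, the data have size $\eps$ in $|\cdot|_q$, and $\eps q^{n-1}\le1/C$, then all best responses exist and are unique and smooth, and
\begin{equation}\label{eq:rate}
\|\mu^k-\mu\opt\|_\infty+\|V^k-V\opt\|_\infty\le(C\eps)^{\lceil k/(n-1)\rceil},\qquad k\ge1 .
\end{equation}
\end{theorem}
\end{mdframed}
\bigskip

The proof takes three lemmas, all valid for $q=\infty$ as well. The first solves the first order conditions of a control problem with dynamics $G$ and stage cost $\Gamma$.

\begin{lemma}\label{lem:fix}
Fix $\rho$ and $s$. Let $G(x,w)\in X$ and $\Gamma(x,w)\in\R$ be defined for $|w|\le\omega$, and let $H(x)$ be invertible matrices. Suppose that for every function $w$ with $\|w\|\le\omega$, evaluating at $(x,w(x))$ gives
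\begin{gather}
\|G_x\|\le\theta,\qquad[G]\le\theta\rho,\label{eq:h1}\\
\|\Gamma_x\|\le(1-\theta)\omega',\qquad\|w-H^{-1}\Gamma_w\T\|+\omega'\|H^{-1}G_w\T\|\le\omega .\label{eq:h2}
\end{gather}
Then there are $W$ and $w$ with $\|DW\|\le\omega'$ and $\|w\|\le\omega$ such that, with $p=DW$ and $y=G(\cdot,w)$,
\begin{equation}\label{eq:foc}
p=\Gamma_x+\gamma(p\circ y)G_x,\qquad0=\Gamma_w+\gamma(p\circ y)G_w,
\end{equation}
and $\Gamma(\cdot,w)+\gamma W\circ y-W$ is constant. For $\gamma<1$ this constant can be taken to be zero. In that case $X=\R^m$ is allowed too if $\Gamma$ is bounded, and $W$ is bounded.
\end{lemma}
\begin{myproof}
The set of pairs with $\|p\|\le\omega'$ and $\|w\|\le\omega$ is convex, and compact for locally uniform convergence. By~\eqref{eq:h1} we have $\|p\circ y\|\le\|p\|$. Hence the continuous map
\[
(p,w)\mapsto\Big(\Gamma_x+\gamma(p\circ y)G_x,\ \ w-H^{-1}\big(\Gamma_w+\gamma(p\circ y)G_w\big)\T\Big)
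\]
sends this set into itself. The Schauder--Tychonoff theorem gives a solution of~\eqref{eq:foc}. With $g=\Gamma(\cdot,w)$ it satisfies $p=Dg+\gamma(p\circ y)Dy$, and $|Dy|\le\theta$. So $p=\sum_t\gamma^tD(g\circ y^t)$ is a uniformly convergent series of gradients. It is therefore a gradient $DW$, and $g+\gamma W\circ y-W$ has derivative zero. For $\gamma<1$ take $W=\sum_t\gamma^tg\circ y^t$.
\end{myproof}

We apply this first to the full problem.

\begin{lemma}\label{lem:opt}
Let $f-f\dec$ and $\ell-\ell\dec$ be $O(\eps)$ at level $s+3$, with $\eps$ small. Then $\mu\opt$ is unique, and $\mu\opt-\mu\dec$ and $D(V\opt-V\dec)$ are $O(\eps)$ at level $s+2$. There are constants $\kappa',r_0>0$ such that the functions~\eqref{eq:normal} have the following properties.
\begin{enumerate}[(i)]
\item $c(x,0)=0$, and $c(x,v)\ge\kappa'|v|^2$ for all admissible $v$.
\item For $|v|\le r_0$, the control is admissible, $|F_x|\le\theta_1$ and $c_{vv}\succeq\kappa I$.
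\item On this set, $F$ and $c_{vv}$ are $O(1)$ at level $s+1$, and $c_{v_iv_j}=O(\eps)$ at level $s+1$ for $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{myproof}
Define $G$ and $\Gamma$ as in~\eqref{eq:normal}, with $\mu\dec,V\dec$ in place of $\mu\opt,V\opt$. By (A2) we can choose $r_0$ such that, for small $\eps$, all $|w|\le2r_0$ are admissible and satisfy $|G_x|\le\theta_1$ and $\Gamma_{ww}\succeq\frac32\kappa I$. On this set $\Gamma$ differs from its decoupled version by $O(\eps)$ at level $s+3$. The decoupled version vanishes to second order at $w=0$. Let $H$ be its Hessian there.

We work at level $s+2$. For small $\rho$ and $[w]\le\rho$,
\begin{equation}\label{eq:comp}
\|G_x\|\le\theta_1+C\rho,\qquad[G]\le(\theta_1+C\rho)\rho+C[w].
\end{equation}
Indeed, in Fa\`a di Bruno's formula for $G(\cdot,w)$ the terms with a first derivative of $G$ contribute at most $\theta_1\rho+C[w]$, and the others at most $C\rho^2$. Taylor's formula gives $\|\Gamma_x\|+\|\Gamma_w\T-Hw\|\le C(\eps+\|w\|^2)$. So Lemma~\ref{lem:fix} applies with a small constant $\rho$ and with $\omega',\omega=O(\eps)$.

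The function $\Gamma(x,\cdot)+\gamma W(G(x,\cdot))$ has Hessian at least $\kappa I$ on the ball of radius $2r_0$, and $w(x)$ is a critical point. For admissible controls outside this ball, $\Gamma\ge\kappa r_0^2$ by (A2) and compactness, while $W$ varies only by $O(\eps)$. Hence $w(x)$ is the unique global minimizer, with quadratic growth. Thus $V=V\dec+W$ satisfies
\[
\min_u\{\ell(x,u)+\gamma V(f(x,u))\}=V(x)+\lambda
\]
with a constant $\lambda$. If $\gamma<1$, then $\lambda=0$, and $V=V\opt$ as the bounded solution of the Bellman equation. If $\gamma=1$, then $x=0$, $u=0$ shows $\lambda\le0$. Also $\lambda\ge0$, since $\lambda$ is the average cost of the minimizing feedback. So $\lambda=0$ and this feedback has finite cost. Trajectories of finite cost tend to $0$, so $V-V(0)=V\opt$. The optimal feedback is unique and vanishes at~$0$.

This proves (i) and (ii). For (iii), note that $\ell+\gamma V\opt\circ f$ differs from $\ell\dec+\gamma V\dec\circ f\dec$ by a constant plus $O(\eps)$ at level $s+3$. The latter function is a sum over the subsystems.
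\end{myproof}

Next we consider one update. Let $d$ collect the errors $\mu_j-\mu_j\opt$ of the frozen subsystems, with $d(0)=0$ if $\gamma=1$.

\begin{lemma}\label{lem:step}
In the setting of Lemma~\ref{lem:opt} there are constants $\rho_0,c_0,C$ such that the following holds at level $s$ and any radius $\rho\le\rho_0$. Suppose that
\[
\|d\|\le\eta,\qquad\|Dd\|\le\zeta,\qquad\eps+\eta+\zeta\le c_0,\qquad\omega:=C\eta(\eps+\eta+\zeta)\le c_0\rho .
\]
Then the best response is unique. Its error $w$ and its excess cost $W$ satisfy $\|w\|,\|DW\|,\|W\|_\infty\le\omega$. The function minimized in its Bellman equation has Hessian at least $\frac\kappa2I$ for control errors up to $r_0/2$. If $\gamma=1$, then $w(0)=0$.
\end{lemma}
\begin{myproof}
Let subsystem $i$ be updated, write $v=(w,d(x))$, and put $G=F(x,v)$, $\Gamma=c(x,v)$ and $H=c_{v_iv_i}(\cdot,0)$. For small $c_0$ we have $\omega\le\eta$. So $\|w\|\le\omega$ implies $\|v\|\le2\eta$ and $[v]\le\omega+\rho\zeta\le2c_0\rho$. Since $G_x=F_x+F_vDd$, estimate~\eqref{eq:comp} for $F$ gives~\eqref{eq:h1} if $\rho_0$ and $c_0$ are small.

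Taylor's formula in $v$ and Lemma~\ref{lem:opt} give $\|c_x\|\le C'\eta^2$ and $\|c_v\|\le C'\eta$. As $\Gamma_x=c_x+c_vDd$ and the off-diagonal blocks of $c_{vv}$ are $O(\eps)$,
\[
\|\Gamma_x\|\le C'\eta(\eta+\zeta),\qquad\|\Gamma_w\T-Hw\|\le C'\eta(\eps+\eta).
\]
Hence~\eqref{eq:h2} holds with $\omega'=C'\eta(\eta+\zeta)/(1-\theta)\le\omega$ if $C$ is large. The function $W$ from Lemma~\ref{lem:fix} has $\|D^2W\|_\infty\le\omega/\rho\le c_0$, which gives the bound on the Hessian. Larger controls are excluded by Lemma~\ref{lem:opt}(i). The verification in the previous proof now identifies $w$ as the error of the unique best response and $W$ as its excess cost. Finally, $0\le W\le C''\eta^2$ if $\gamma<1$, and $W(0)=0$ if $\gamma=1$. In both cases $\|W\|_\infty\le\omega$ for large~$C$.
\end{myproof}

Each update costs a factor $2q$ in the radius. The theorem follows because the error shrinks at least as fast.

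\begin{myproof}[Proof of Theorem~\ref{thm:fast}]
We work at level $0$. Let $d^k$ be the error of the component produced by update $k\ge1$, and let $d^{2-n},\dots,d^0$ be the errors of the initially frozen components. Put $k^*=\lceil k/(n-1)\rceil$ and $\rho_k=\rho_0(2q)^{-\max(k,0)}$. We claim that
\begin{equation}\label{eq:ind}
\|d^k\|_{\rho_k}\le C_0\eps\,(C_1\eps)^{k^*},
\end{equation}
provided that $C_1\eps(2q)^{n-1}\le1$ and $\eps$ is small. Note that the right hand side is then at most $C_0\eps\rho_k/\rho_0$. For $k\le0$ the claim holds with some $C_0$ by Lemma~\ref{lem:opt}, after decreasing $\rho_0$ if necessary.

In update $k$ the frozen errors are $d^{k-n+1},\dots,d^{k-1}$. By the induction hypothesis and Lemma~\ref{lem:calc}(iii), at radius $\rho_k$ we may take
\[
\eta=nC_0\eps(C_1\eps)^{k^*-1},\qquad\zeta=nC_0\eps/\rho_0 .
\]
With $C_1=Cn(1+nC_0+nC_0/\rho_0)$, the number $\omega$ in Lemma~\ref{lem:step} is at most the right hand side of~\eqref{eq:ind}. It is therefore at most $c_0\rho_k$ for small $\eps$. The lemma gives~\eqref{eq:ind} and the same bound for $\|V^k-V\opt\|_\infty$. The components of $\mu^k-\mu\opt$ are $d^{k-n+1},\dots,d^k$, so~\eqref{eq:rate} follows.
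\end{myproof}

\section{Convergence: finitely many derivatives}\label{sec:upper}

With $r$ derivatives, Lemma~\ref{lem:step} can be applied about $r$ times. The iteration keeps its speed for about $2\log_2r$ updates beyond that.

\bigskip
\begin{mdframed}
\begin{theorem}[Accuracy of the limit]\label{thm:upper}
Assume (A1)--(A3), $n=2$, $\gamma<1$ and $r\ge8$. There is a constant $C$, depending on $r$ and the decoupled problem, such that for data of size $\eps\le1/C$ in $C^r$ every run satisfies
\[
0\le V^k-V\opt\le C\,\eps^{\,2r+4\log_2r-18}\qquad\text{for all }k\ge r+2\log_2r .
\]
\end{theorem}
\end{mdframed}
\bigskip

We compare the run with the run for smoothed data, whose quantities carry a tilde. Constants may now depend on $r$. Put $N=r-4$ and $h=\eps^N$. Extend the three perturbations to the whole space with $C^r$ norm $O(\eps)$~\cite[Ch.~VI]{Ste70}. Convolve them at scale $h$ with a Schwartz kernel whose Fourier transform is supported in the unit ball and equals $1$ near $0$. By Taylor's formula and Bernstein's inequality, each perturbation $g$ satisfies
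\[
\|g-\tilde g\|_{C^j}\le C\eps h^{r-j}\quad(j\le r),\qquad\|D^{r+i}\tilde g\|_\infty\le C\eps h^{-i}\quad(i\ge0).
\]
Since $\binom{r+i-3}2\ge(N+i)^2/2\ge2Ni$, the smoothed data have size $O(\eps)$ in $|\cdot|_q$ with $q=\eps^{-1/2}$. So Theorem~\ref{thm:fast} and its proof apply to them. In particular $\tilde d^k=O(\eps^{k+1})$ for each fixed~$k$.

\begin{lemma}\label{lem:diff}
The first $N$ updates for the original data are exact and unique, and
\[
\|d^N-\tilde d^N\|_\infty\le C\eps^{N(N+1)/2}.
\]
\end{lemma}
\begin{myproof}
Take $q=\infty$. Both sets of data are $O(\eps)$ at level $N+3$. We apply Lemma~\ref{lem:step} to update $k\le N$ at level $N+1-k$ and a constant radius, using Lemma~\ref{lem:calc}(ii). By induction, $d^k$ and $p^k=D(V^k-V\opt)$ are $O(\eps^{k+1})$ in $C^{N+2-k}$. The same holds for the smoothed data.

We now subtract the equations~\eqref{eq:foc} of the two problems. Differences are denoted by $\Delta$, and $\|\cdot\|_j$ is the $C^j$ norm. By~\eqref{eq:h1}, the operator $\Delta p\mapsto\gamma(\Delta p\circ y)G_x$ is a $\theta$-contraction in a norm equivalent to $\|\cdot\|_j$, so this term can always be absorbed.

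For the full problem of Lemma~\ref{lem:opt} and $j\le r-2$, the functions $\Gamma_{xw}$, $\Gamma_{ww}-H$, $p$ and $Dp$ are $O(\eps)$ in $C^j$. The mean value theorem gives
\[
\|\Delta p\|_j\le C\big(\eps\|\Delta w\|_j+h^{r-1-j}\big),\qquad
\|\Delta w\|_j\le C\big(\eps\|\Delta w\|_j+\|\Delta p\|_j+h^{r-1-j}\big).
\]
So both differences are $O(h^{r-1-j})$. As $c$ and $\tilde c$ vanish at $v=0$, it follows that on $|v|\le r_0$
\begin{equation}\label{eq:datadiff}
\|F-\tilde F\|_{j+1}+\|c-\tilde c\|_{j+1}+\|d^0-\tilde d^0\|_j\le Ch^{N+2-j},\qquad j\le N .
\end{equation}

For update $k$, with $d=d^{k-1}$ and $w=d^k$, the equations are
\[
p=c_x+c_vDd+\gamma(p\circ y)(F_x+F_vDd),\qquad0=c_{v_i}+\gamma(p\circ y)F_{v_i}.
\]
Let $j\le N-k$. The functions $c_v$, $c_{xv}$, $c_{v_iv_i}-H$, $Dd$, $p$ and $Dp$ are $O(\eps^k)$ in $C^j$, also when evaluated on the segment between the two solutions. Therefore
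\begin{align*}
\|\Delta p\|_j&\le C\eps^k\big(\|\Delta w\|_j+\|\Delta d\|_{j+1}\big)+Ch^{N-j},\\
\|\Delta w\|_j&\le C\big(\eps^k\|\Delta w\|_j+\|\Delta d\|_j+\|\Delta p\|_j+h^{N-j}\big).
\end{align*}
Thus $E_{k,j}=\|d^k-\tilde d^k\|_j$ satisfies $E_{k,j}\le C(E_{k-1,j}+\eps^kE_{k-1,j+1}+h^{N-j})$. Since $h\le\eps^k$, induction gives $E_{k,j}\le Ch^{N-k-j}\eps^{k(k+1)/2}$. Take $k=N$ and $j=0$.
\end{myproof}

The rest of the argument uses no regularity of the iterates $d^k$.

\begin{myproof}[Proof of Theorem~\ref{thm:upper}]
Put $m_N=(N+1)(N-2)/2$, $m_{k+1}=m_k/2-1$ and $J=\lfloor\log_2(N^2/8)\rfloor\le N$. The number $m_k+2$ halves at each step and starts above $N^2/4$. So $m_k\ge0$ for $N\le k\le N+J$. We claim that for these $k$
\[
\|d^k-\tilde d^k\|_\infty\le C\eps^{k+1+m_k}.
\]
For $k=N$ this is Lemma~\ref{lem:diff}. Assume it for some $k<N+J$, and put $\delta=\eps^{k+1}$ and $a=\delta\eps^{m_k}\le\delta$. Let $W$ and $\tilde W$ be the optimal excess costs of the two subproblems in update $k+1$.

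Both frozen errors are $O(\delta)$, so the choice $w=0$ shows $0\le W,\tilde W\le C\delta^2$. By Lemma~\ref{lem:opt}(i), only controls $|w|\le C\delta$ matter in either Bellman equation. For these, the expressions
\[
c\big(x,(w,d^k(x))\big)+\gamma\tilde W\big(F(x,(w,d^k(x)))\big)\quad\text{and}\quad
\tilde c\big(x,(w,\tilde d^k(x))\big)+\gamma\tilde W\big(\tilde F(x,(w,\tilde d^k(x)))\big)
\]
differ by $O(\delta a)$. This is because $c_v$ and $D\tilde W$ are $O(\delta)$, and because the error in~\eqref{eq:datadiff} satisfies $h^{N+2}\le\eps^{4N+N^2/2}\le\delta a$. Bellman operators are $\gamma$-contractions, so $\|W-\tilde W\|_\infty\le C\delta a$. For small $\tau$, the control $d^{k+1}(x)$ therefore minimizes the second expression up to $O(\delta a)$. That expression is uniformly convex by Lemma~\ref{lem:step}, and its minimizer is $\tilde d^{k+1}(x)$. Hence
\[
\|d^{k+1}-\tilde d^{k+1}\|_\infty\le C\sqrt{\delta a}=C\eps^{k+2+m_{k+1}},
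\]
which proves the claim.

In particular $d^{N+J}=O(\eps^{N+J+1})$. After the next update, whose number is at most $r+2\log_2r$, the excess cost is $O(\eps^{2(N+J+1)})$, and it never increases again. Finally, $N\ge r/2$ gives $J\ge2\log_2r-6$, so $2(N+J+1)\ge2r+4\log_2r-18$.
\end{myproof}

The next section shows that this limit on the accuracy is real. It can be removed by a small change of the algorithm. Let $\chi$ be a smooth probability density supported in the interior of $X$, and for $0<h\le1$ put
\[
S_hg(x)=\int g\big((1-h)x+h\xi\big)\chi(\xi)\,d\xi .
\]
If $\gamma=1$, subtract the value at $x=0$. In update $k$ of the \emph{smoothed iteration}, each frozen feedback $\mu_j$ enters the subproblem as $\mu_j\dec+S_{h_k}(\mu_j-\mu_j\dec)$, and $V^k$ denotes the value of this subproblem. The stored feedbacks are not smoothed.

\bigskip
\begin{mdframed}
\begin{theorem}[Smoothed iteration]\label{thm:smooth}
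Assume (A1)--(A3), $n\ge2$ and $0<\gamma\le1$. There are constants $C,C_1$ such that for data of sufficiently small size $\eps$ in $C^4$, the smoothed iteration with $h_k=(C_1\eps)^{\lceil k/(n-1)\rceil-1}$ has unique best responses and satisfies~\eqref{eq:rate}.
\end{theorem}
\end{mdframed}

\begin{myproof}
Take $q=\infty$ and $s=0$. We prove~\eqref{eq:ind} with the sup norm on the left. In update $k$ let $h=h_k$. By induction the stored frozen errors are at most $C_0\eps h$. With $g=\mu\opt-\mu\dec$, the error entering the subproblem consists of the frozen components of
\[
d=S_h(\mu-\mu\opt)+(S_hg-g).
\]
A change of variables gives $\|D^jS_hu\|_\infty\le Ch^{-j}\|u\|_\infty$ for $j\le2$. By Lemma~\ref{lem:opt}, $S_hg-g$ is $O(\eps h)$ in the sup norm and $O(\eps)$ in $C^2$. So at radius $\rho_0h$ we have $\eta=O(\eps h)$ and $\zeta=O(\eps)$, with constants independent of $C_1$. Lemma~\ref{lem:step} applies and bounds the new error by $C'\eps^2h$. Take $C_1=C'/C_0$.
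\end{myproof}

\section{Convergence to a suboptimal value}\label{sec:lower}

Fix $\gamma\in(\frac12,1)$ and choose $\alpha\in(0,\frac1{20}]$ so small that the numbers
\begin{equation}\label{eq:alpha}
M_-=(1-\alpha)(1-5\alpha)^2,\qquad M_+=2(1+\alpha)\Big((1+4\alpha)^2+\frac{16\alpha^2}{1-\gamma}\Big)+\alpha
\end{equation}
satisfy $M_+<(1+2\gamma)M_-$. This is possible since $M_-\to1$ and $M_+\to2$ as $\alpha\to0$. Put
\[
\mat H=\begin{pmatrix}1&-\eps\\-\eps&1\end{pmatrix},\quad\mat P=\frac{\mat H-\frac12\mat I}\gamma,\quad\mat F=\alpha(\mat I-2\mat H),\quad\mat Q=(1-\gamma\alpha^2)\mat P-\tfrac12\mat F^2 .
\]
Our example is the LQR problem with two scalar subsystems
\begin{equation}\label{eq:lqr}
f(x,u)=2\alpha\mat Hx+u,\qquad\ell(x,u)=x\T\mat Qx+\tfrac12|u|^2,\qquad X=[-1,1]^2,\quad U=[-\tfrac12,\tfrac12]^2 .
\end{equation}
For small $\eps$ the matrix $\mat Q$ is positive definite. Completing the square gives $V\opt(x)=x\T\mat Px$, $\mu\opt(x)=\mat Fx$ and
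\begin{equation}\label{eq:model}
F(x,v)=\alpha x+v,\qquad c(x,v)=v_1^2+v_2^2-2\eps v_1v_2 .
\end{equation}
For $\eps=0$ the problem is decoupled and satisfies (A1)--(A3). The coupling is $O(\eps)$ in every $C^r$ norm and every $|\cdot|_q$.

\bigskip
\begin{mdframed}
\begin{theorem}[Suboptimal limits]\label{thm:lower}
Let $\gamma\in(\frac12,1)$ and consider~\eqref{eq:lqr}.
\begin{enumerate}[(i)]
\item For every $r\ge1$ and all sufficiently small $\eps>0$ there is a smooth $\mu^0$ with $\|\mu^0-\mu\opt\|_{C^r}\le2\eps$ such that every run satisfies
\[
\lim_{k\to\infty}V^k-V\opt\ge\eps^{\,2r+4\log_2r+5}
\]
on a nonempty open set.
\item There are $\eps_0,C_*>0$ such that for $0<\eps\le\eps_0$ and $\eps q\ge C_*$ there are smooth $\mu^0$, with $|\mu^0-\mu\opt|_q$ arbitrarily small, for which every run satisfies $\lim_kV^k>V\opt$ on a nonempty open set.
\end{enumerate}
\end{theorem}
\end{mdframed}
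\bigskip

Part (i) matches Theorem~\ref{thm:upper} up to an absolute constant in the exponent. Part (ii) matches the condition of Theorem~\ref{thm:fast} for $n=2$ up to a constant factor.

We work with~\eqref{eq:model}, so ``feedback'' now means $v$ and ``cost'' means excess cost. The model is invariant under a common rescaling of $x$ and $v$, and we use convenient units. In the original units $X$ is invariant under all controls, and every control we construct is $O(\eps)$. So the constraints play no role.

In an update let $e$ and $e'$ be the coordinate vectors of the active and the frozen subsystem. Put $\bar e=e'+\eps e$, and let $\partial$ be the derivative along $e$. Write the frozen feedback as $\delta+a(x)$ with a constant $\delta$, and the active control as $\eps(\delta+a(x))+w$. Up to a constant, the subproblem has stage cost $\psi(x)+w^2$, where
\begin{equation}\label{eq:sub}
\psi=(1-\eps^2)(2\delta a+a^2),\qquad x^+=\alpha x+(\delta+a(x))\bar e+we .
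\end{equation}
Thus an update turns $\delta$ into $\eps\delta$ and $a$ into $\eps a+w$.

The construction has three phases, with one lemma for each. In the first, the constant part $\delta$ amplifies a very small oscillation into a prescribed one. Let $\Xi=\{\xi:\frac12\le|\xi_1|,|\xi_2|\le\frac32\}$. The \emph{spectrum} of a bounded function is the support of its Fourier transform.

\begin{lemma}\label{lem:amp}
Let $\eps$ be small, $\Delta\ge1$ and $K\ge1$. Let $b:\R^2\to[-1,1]$ have its spectrum in $\Xi$. Then there is $a_K$ with
\begin{equation}\label{eq:aK}
\|D^ia_K\|_\infty\le C^{K+i^2}\Delta^{-K}\eps^{K(K+1)/2},\qquad i\ge0,
\end{equation}
such that $K$ updates, all exact and unique, turn the feedback $\eps^{-K}\Delta+a_K$ into
\[
\Delta+\eps^{1/4}\big(b+O(\eps^{1/4})\big).
\]
All constants, including the bound on $\eps$, depend only on $\alpha$ and $\gamma$.
\end{lemma}
\begin{myproof}
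\emph{Step 1: linearization of an update.} We use level $0$ and $q=\alpha^{-2}$, and put $\Lambda=2q$. Let $\delta,\rho\ge1$ and let $\beta=\delta\|a\|_{\Lambda^2\rho}$ be small. By Lemma~\ref{lem:calc}(iii), $Da$ and $D\psi$ are $O(\beta)$ at radius $\Lambda\rho$. At this radius Lemma~\ref{lem:fix} applies to~\eqref{eq:sub} on $\R^2$, with $H=2$, $\theta=\frac12$ and $\omega=\omega'=C\beta$. Since $D^2W=O(\beta)$, the critical point is the unique minimizer. Equations~\eqref{eq:foc} read
\[
p=D\psi+\gamma(p\circ y)(\alpha I+\bar e\,Da),\qquad w=-\tfrac\gamma2(p\circ y)e .
\]
Let $Sg(x)=g(\alpha x+\delta\bar e)$. This operator has norm at most one at every radius. By the mean value theorem, $\|p\circ y-Sp\|_\rho\le\|Dp\|_\rho\|a\bar e+we\|_\rho\le C\beta^2$. Hence $p=2(1-\eps^2)\delta Da+\gamma\alpha Sp+O(\beta^2)$ at radius $\rho$. With $\lambda=\gamma(1-\eps^2)\delta$ and
\[
\mathcal La=\eps a-\lambda(I-\gamma\alpha S)^{-1}S\partial a
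\]
we obtain for $a^{\rm new}=\eps a+w$
\begin{equation}\label{eq:lin}
\|\mathcal La\|_\rho\le C\delta\|a\|_{\Lambda^2\rho},\qquad\|a^{\rm new}-\mathcal La\|_\rho\le C\beta^2 .
\end{equation}

\emph{Step 2: solving the linear recursion backwards.} Consider series $g=\sum_{m\ge0}g_m$ in which $g_m$ has its spectrum in $\alpha^{-m}\Xi$, with the norm $\|g\|_*=\sum_m\alpha^{-m^2/2}\|g_m\|_\infty$. The operator $S^{-1}$ raises $m$ by one and preserves the sup norm. On the $m^{\rm th}$ term, $\partial$ is inverted by convolution with a kernel of $L^1$ norm $C\alpha^m$. So
\[
\mathcal J=\lambda^{-1}\partial^{-1}(S^{-1}-\gamma\alpha)
\]
has norm at most $C/\delta$ for $\|\cdot\|_*$. The equation $\mathcal La=g$ follows from $a=\mathcal J(\eps a-g)$. A Neumann series solves the latter, with $\|a\|_*\le C\|g\|_*/\delta$.

Put $\Delta_k=\eps^{-k}\Delta$ and $\eta_k=\eps^{1/4}/(\Delta_1\cdots\Delta_k)$. Let $\mathcal L_k$ be the operator $\mathcal L$ for $\delta=\Delta_k$, with the active subsystem alternating in $k$. Starting from $\bar a_0=\eps^{1/4}b$, solve $\mathcal L_k\bar a_k=\bar a_{k-1}$. Then $\|\bar a_k\|_*\le C^k\eta_k$. Bernstein's inequality and $mi\le(m^2+i^2)/2$ give
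\[
\|D^i\bar a_k\|_\infty\le3^i\alpha^{-i^2/2}C^k\eta_k .
\]
We take $a_K=\bar a_K$, which satisfies~\eqref{eq:aK}. With $\rho_k=\Lambda^{2k}$, summation over $i$ gives $\|\bar a_k\|_{\rho_k}\le C^{k^2}\eta_k$ for $k\ge1$.

\emph{Step 3: the true iteration.} Let $\Delta_k+a_k$, $k=K,\dots,0$, be the true iterates, and let $E_k=\|a_k-\bar a_k\|_{\rho_k}/\eta_k$. Then $E_K=0$. For $k\ge1$ we have $\Delta_k\eta_k=\eta_{k-1}\le\eps^{k^2/4}$. As long as $E_k\le1$, Step~1 applies with $\beta\le2C^{k^2}\eta_{k-1}$, and~\eqref{eq:lin} gives, with a larger $C$,
\[
E_{k-1}\le CE_k+(C\eps^{1/4})^{k^2}.
\]
By downward induction, every $E_k$ is at most $\sum_{i\ge1}C^i(C\eps^{1/4})^{i^2}=O(\eps^{1/4})$.
\end{myproof}

In the second phase the active subsystem steers into the troughs of the oscillation at negligible cost. It therefore sees only the lower envelope. We choose this envelope to be a slower oscillation, which produces a larger correction, and we repeat this $J$ times. The last envelope has three wells. With $\Sigma=\{-1,0,1\}$, it is
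\begin{gather*}
g_0(y)=\min\Big\{0,\ \min_{\nu\in\Sigma}\big(P_\nu(y_2)+4|y_1-\nu|\big)+10(|y_2|-1)_+\Big\},\\
P_{\pm1}(t)=-3\pm2t,\qquad P_0(t)=-2-2\alpha^2+2\dist(t,\alpha\Sigma).
\end{gather*}

We number the updates of this phase backwards, $j=J,\dots,0$, with subsystem~1 active at $j=0$. Let $\bar e_j$ be the vector $\bar e$ of update $j$. Put $L_0=1$ and
\begin{gather*}
\delta_j=\eps^{-j-1/2},\qquad L_{j+1}=\frac{6L_j^2}{\gamma\delta_j},\qquad A_j(x)=-\frac{g_j(x-\delta_j\bar e_j)}{12L_j^2},\\
g_{j+1}(y)=-2L_{j+1}^2\,A_j(y/\alpha)\Big(1+\cos\frac{y_1+y_2}{L_{j+1}}\Big).
\end{gather*}
From now on $J$ is fixed, and $o(\cdot)$, $O(\cdot)$ and $\asymp$ refer to $\eps\to0$, uniformly in the state and in $K$. By induction,
\begin{equation}\label{eq:scales}
L_{j+1}/L_j\asymp L_j/\delta_j\asymp\eps^{\,3\cdot2^{j-1}-1}=O(\eps^{1/2}).
\end{equation}
Also by induction, $-6L_j^2\le g_j\le0$, so that $0\le A_j\le\frac12$, and $g_j$ has Lipschitz constant $O(L_j)$ and vanishes for $|y|\ge5\eps^{1/2}\delta_j$.

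We say that $a$ \emph{has envelope $A_j$} if $a=O(L_{j+1})$ everywhere and, for $|x|\le3\delta_j$,
\begin{enumerate}[({E}1)]
\item $a(x)\ge-L_{j+1}(A_j(x)+o(1))$, and
\item each coordinate line through $x$ has a point $x'$ with $|x'-x|=o(L_j)$ and $a(x')\le-L_{j+1}(A_j(x)-o(1))$.
\end{enumerate}

\begin{lemma}\label{lem:casc}
Let the frozen feedback in update $j$ be $\delta_j+a$, where $a$ has envelope $A_j$. Then $w=O(L_j)$ everywhere. For $|x|\le5\eps^{1/2}\delta_j$, the control $w(x)$ minimizes
\begin{equation}\label{eq:prox}
w^2+g_j(\alpha x+we)
\end{equation}
up to $o(L_j^2)$. If $j\ge1$, then $\eps a+w$ has envelope $A_{j-1}$.
\end{lemma}
\begin{myproof}
Write $\delta=\delta_j$ and $L=L_j$. In~\eqref{eq:sub} we have $a=o(L)$ and $\psi=2\delta a+o(L^2)=O(L^2)$. So the value $W$ of~\eqref{eq:sub} is $O(L^2)$, and only controls $w=O(L)=o(\delta)$ matter.

Under such controls, a trajectory starting at $|x|=o(\delta)$ stays in the ball of radius $2\delta$. From time $2$ on, its $e'$-coordinate exceeds $(1+\alpha/2)\delta$, so $A_j$ vanishes along it. By (E1), these times contribute at least $-o(L^2)$ to the cost. By (E2), they contribute at most $o(L^2)$ under suitable controls of size $o(L)$. At the first successor $x^+$ we therefore have
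\[
\gamma W(x^+)=2\gamma\delta\,a(x^+)+o(L^2).
\]
Now $2\gamma\delta L_{j+1}A_j=-g_j(\cdot-\delta\bar e_j)$. By (E1) and the Lipschitz bound, $w^2+\gamma W(x^+)$ is at least~\eqref{eq:prox} minus $o(L^2)$. By (E2), it is at most~\eqref{eq:prox} plus $o(L^2)$ after a change of $w$ by $o(L)$. This proves the claim about~\eqref{eq:prox}.

Let $j\ge1$, and put $w=Lt$, $A=A_{j-1}(x)$ and $\varphi=\alpha(x_1+x_2)/L$. The function $A_{j-1}$ varies by $o(1)$ over distances $O(L)$. So~\eqref{eq:prox} equals
\[
L^2\big(t^2-2A(1+\cos(\varphi+t))+o(1)\big).
\]
The main term has second derivative at least $1$ in $t$. Hence $w(x)/L$ is within $o(1)$ of the solution of $t=-A\sin(\varphi+t)$. This solution is at least $-A$, and it equals $-A$ if $\varphi=\frac\pi2+A$ modulo $2\pi$. That phase occurs on each coordinate line within distance $2\pi L/\alpha=o(L_{j-1})$. Since $\eps a=o(L)$ and $\delta_{j-1}=\eps\delta$, both (E1) and (E2) follow.
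\end{myproof}

The third phase lasts forever. Let
\[
\Omega=[-3,3]^2,\qquad\Theta(x)=|x_1-x_2|+\dist(x_2,\Sigma),\qquad\mathcal H=\{x\in\Omega:\Theta(x)\ge2\alpha\}.
\]
So $\mathcal H$ is a square with small holes around $(0,0)$ and $\pm(1,1)$. States in $\mathcal H$ will be expensive, because they are sent to the holes at $\pm(1,1)$. A subsystem that saves effort on its own misses the hole and lands in $\mathcal H$ again.

\begin{lemma}\label{lem:trap}
Suppose that in update $j=0$ the function $a$ has envelope $A_0$, and that $\eps$ is small. Then after every later update the cost exceeds $1$ on $\mathcal H$.
\end{lemma}
\begin{myproof}
\emph{The feedback of subsystem 1.} Let $x\in\Omega$ and $y_1=\alpha x_1+w$. Put $m_\nu=(\nu-\alpha x_1)^2+P_\nu(\alpha x_2)$. Direct computation gives
\[
m_\nu\le-1,\qquad m_0-\min(m_1,m_{-1})=2\alpha(\Theta(x)-\alpha).
\]
The minimum of~\eqref{eq:prox} is at most $\min_\nu m_\nu$. Since $(y_1-\alpha x_1)^2\ge(\nu-\alpha x_1)^2-3|y_1-\nu|$, the function~\eqref{eq:prox} is at least $\min\{0,\min_\nu(m_\nu+|y_1-\nu|)\}$. By Lemma~\ref{lem:casc}, and because $\eps\delta_0=o(1)$, the new feedback gives
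\[
x_1^+=\nu(x)+o(1)\quad\text{with}\quad\nu(x)\in\Sigma .
\]
Here $\nu(x)=0$ if $\Theta(x)\le\alpha/2$, and $\nu(x)=\pm1$ on $\mathcal H$.

\emph{An upper bound.} In the next update subsystem 2 could choose $x_2^+=\nu(x)$. Then $\Theta(x^+)=o(1)$, so $\nu=0$ at all later times. The controls satisfy $|v_i|\le1+4\alpha$ at first and $|v_i|\le4\alpha$ afterwards. By~\eqref{eq:alpha}, with $\eps$ and the tolerance below $\alpha$, the cost after this update is at most $M_+<3$ on $\Omega$. By monotonicity this remains true forever.

\emph{The invariant.} Call subsystem $i$ \emph{locked} if $x_i^+$ is within $2\alpha$ of $\pm1$ for every $x\in\mathcal H$. This property depends only on its own feedback. Consider a joint feedback whose cost is at most $M_+$ on $\Omega$ and in which one subsystem is locked. Then $|v|\le2$ on $\Omega$, so $\Omega$ is invariant. For $x\in\mathcal H$ there are two cases.
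\begin{itemize}
\item If $x^+\in\mathcal H$, the stage cost is at least $M_-$, because of the locked subsystem.
\item If $x^+\notin\mathcal H$, both coordinates of $x^+$ are within $2\alpha$ of the same element of $\Sigma$. This element is $\pm1$, so the stage cost is at least $2M_-$.
\end{itemize}
The infimum $m$ of the cost on $\mathcal H$ thus satisfies $m\ge\min(2M_-,M_-+\gamma m)$. As $\gamma>\frac12$, this gives $m\ge2M_->1$. The first case would then cost at least $(1+2\gamma)M_->M_+$, so it never occurs. Hence both subsystems are locked.

Subsystem 1 is locked after update $j=0$, and every update leaves one feedback unchanged. The lemma follows by induction.
\end{myproof}

It remains to join the phases and to return to the original units.

\begin{myproof}[Proof of Theorem~\ref{thm:lower}]
Put $h=\eps^{-1/4}L_{J+1}$ and $\Delta=\delta_J/h$. By~\eqref{eq:scales},
\[
h=o(L_J),\qquad\Delta\asymp\eps^{\,9/4-3\cdot2^J}.
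\]
The function $A_J(h\,\cdot)$ has Lipschitz constant $o(1)$. Convolution with a fixed Schwartz kernel of integral one and spectrum in $\{|\xi|\le\frac12\}$ changes it by $o(1)$. Multiply the result by $\cos(x_1+x_2)$ to obtain a function $b$ with $|b|\le1$ and spectrum in $\Xi$. Apply Lemma~\ref{lem:amp} with $h$ as the unit of length. After $K$ updates the feedback is
\[
\delta_J+L_{J+1}\Big(A_J(x)\cos\frac{x_1+x_2}h+o(1)\Big),
\]
and the second term has envelope $A_J$. Lemma~\ref{lem:casc} for $j=J,\dots,1$ and Lemma~\ref{lem:trap} show that the limit cost is at least $1$ on $\mathcal H$. The required bound on $\eps$ depends on $J$ but not on $K$. As~\eqref{eq:lqr} is symmetric, we may relabel the subsystems so that either one moves first.

Rescale so that the initial constant equals a given $\delta_*\in(0,\eps]$. The initially frozen feedback then has the error $\delta_*+\phi$, where
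\[
\phi=\sigma a_K(\cdot/\sigma),\qquad\sigma=\delta_*\eps^K/\Delta\le1 .
\]
Let the other initial feedback be optimal. On a nonempty open set we get
\begin{equation}\label{eq:loss}
\lim_kV^k-V\opt\ge(\delta_*/\delta_{J+K})^2=\delta_*^2\,\eps^{2J+2K+1}.
\end{equation}

For (i), take $\delta_*=\eps$, $K=r$ and $J=\lceil2\log_2r\rceil$. By~\eqref{eq:aK},
\[
\|\phi\|_{C^r}=O\big(\sigma^{1-r}\Delta^{-r}\eps^{r(r+1)/2}\big)=O\big(\Delta^{-1}\eps^{1-r(r-1)/2}\big)=o(\eps),
\]
because $\Delta^{-1}=O(\eps^{3r^2-9/4})$. The exponent in~\eqref{eq:loss} is $2r+2J+3\le2r+4\log_2r+5$.

For (ii), take $J=0$ and fix a small $\eps$. With $C$ from~\eqref{eq:aK},
\[
\|D^i\phi\|_\infty\le C^{K+i^2}(\Delta/\delta_*)^i\,\eps^{(K-i)^2/2-i^2/2}.
\]
Put $C_*=4C^2$. It suffices to treat $q=C_*/\eps$. Using $\binom{i-3}2\ge i^2/2-4i$, $\eps\le\frac12$ and $(K-i)^2+i^2\ge K^2/2$, we find
\begin{equation}\label{eq:small}
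\|D^i\phi\|_\infty\,q^{-\binom{i-3}2}\le C^K2^{-K^2/4}\cdot(q^4\Delta/\delta_*)^i\,2^{-i^2/2}.
\end{equation}
The second factor is bounded in $i$, and the first tends to $0$ as $K\to\infty$. So $|\delta_*+\phi|_q$ is as small as we wish if we first choose $\delta_*$ small and then $K$ large.
\end{myproof}

\begin{remark}[Starting from the decoupled optimum]
The failure also occurs with the natural initial guess $\mu\dec$. Put $g=\mu^0-\mu\dec$, and replace $f$ and $\ell$ in~\eqref{eq:lqr} by $f(x,u+g(x))$ and $\ell(x,u+g(x))$. Started at $\mu\dec$, the iteration for this nonlinear problem is again the one analyzed above. Its coupling is $O(\eps)$, in $C^r$ in case (i) and in $|\cdot|_q$ in case (ii). For the latter, note that~\eqref{eq:small} absorbs the factor $2^i$ from the product rule.
\end{remark}

\begin{remark}[The discount factor]\label{rem:undisc}
The example does not work for $\gamma<\frac12$. Comparison with $w=0$ shows that an exact update for~\eqref{eq:model} multiplies the sup norm of the error by at most $\eps+\sqrt{\gamma/(1-\gamma)}$, which is then less than one for small~$\eps$.

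Discounting can be replaced by an additional stable state. Take the matrices of~\eqref{eq:lqr} with $(1,\alpha\sqrt\gamma)$ in place of $(\gamma,\alpha)$ and drop the constraints. Give subsystem 2 a further state $z^+=\sqrt\gamma z$ with cost $z^2$, and do not discount. For $z>0$, the variables $x/z$ and $v/(\sqrt\gamma z)$ obey the discounted model~\eqref{eq:model}, with costs and tolerances scaled by $\gamma z^2$. Use the initial error $\sqrt\gamma\,z\,(\chi\cdot(\delta_*+\phi))(x/z)$ for $z>0$ and $0$ otherwise, where $\chi$ is a smooth cutoff equal to $1$ on $[-1,1]^2$. Nearly optimal controls keep the cone $|x_i|\le z$ invariant, so the limit is suboptimal. This initial feedback is positively homogeneous of degree one and arbitrarily $C^\infty$-close to the optimal one on the unit sphere. We do not know whether an undiscounted run can stall for data that are $C^\infty$-small at the origin as well.
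\end{remark}

\end{document}
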